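# One Retained Step Accelerates Restarted Lanczos Methods: Positive Definite Systems, and the Trust-Region Subproblem Near Its Solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Lanczos method restarted every $k\le\sqrt\kappa$ steps needs, in the worst case, order $\kappa/k$ matrix-vector products per digit on a problem with condition number $\kappa$. We prove, in exact arithmetic, that carrying the previous step across each restart removes nearly all of this loss, for every $k$. On any symmetric positive definite system, the resulting nested iteration halves the energy norm of the error within $k+\sqrt{3\kappa\omega}$ products, where $\omega=\min\{k,\,2+2\ln 4\kappa\}$. If the retained step is occasionally discarded, by a rule that uses no spectral information, convergence is linear with the same order of cost. The result covers LGMRES$(k,1)$, heavy ball GMRES, and the one-term truncations of GMRESR and of flexible CG with inner CG steps, all on symmetric positive definite matrices. For the trust-region subproblem we obtain the same order for a variant of the nested Lanczos method of Zhang and Shen, started in an explicit neighborhood of a boundary solution with positive definite reduced Hessian. A local version holds for several equality constraints.

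**Key words.** Lanczos method, restarting, nested Krylov method, LGMRES, acceleration, trust-region subproblem

**AMS subject classifications.** 65F10, 65K05, 90C20, 90C06

## 1. Introduction

This paper is concerned with the price of restarting a Lanczos-type method for the trust-region subproblem (TRS)

$$\min_{\|s\|\le\Delta} f(s),\qquad f(s)=\tfrac12 s^THs+s^Tg, \tag{1.1}$$

with $H$ symmetric, and for the linear system

$$Ax=b,\qquad 0\prec\mu I\preceq A\preceq LI,\qquad \kappa=L/\mu, \tag{1.2}$$

which is its local model. A weighted norm in (1.1), or a fixed positive definite preconditioner in (1.2), is removed by the usual change of variables.

Let $s_{\rm opt}$ solve (1.1) with multiplier $\lambda_{\rm opt}$, and let $\varkappa$ be the condition number of $H_{\rm opt}=H+\lambda_{\rm opt}I$. The generalized Lanczos trust-region (GLTR) method [8] needs $O(\sqrt\varkappa)$ products per digit [4, 22], but its basis and its projected problems keep growing. Restarting bounds both, at a price that is already visible for (1.2). Place the eigenvalues at the $k+1$ extreme points of the Chebyshev polynomial for $[\mu,L]$, and choose a starting vector that attains the classical conjugate gradient (CG) bound [9]. Every cycle of length $k$ then repeats the first, up to signs and scale. For $k\le\sqrt\kappa$, a digit costs order $\kappa/k$ products.

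Zhang and Shen [21] proposed a nested restart for TRS, called LTRSR and modeled on GMRESR [19]. Each inner Lanczos cycle is followed by a minimization over corrections from earlier cycles. In their experiments the price of restarting all but disappears. For $\varkappa=1.9\cdot10^4$ and their recommended auxiliary dimension $m=2$, the number of products stays between 1944 and 2126 as $k$ ranges from 30 to 200 [21, Table 6.1]. Their error bound [21, Theorem 4.6], however, concerns one inner cycle. It gives a contraction only for cycles of length at least of order $\sqrt\varkappa\ln\varkappa$, and it assigns no gain to the outer minimization. This leaves a basic question: *can a nested restart with short inner cycles provably recover the square root of the condition number?*

We show that it can, when exactly one earlier step is retained. For (1.2), with solution $x_*$, the iteration is

$$x_{i+1}=\arg\min\big\{\|x-x_*\|_A:\ x\in x_i+\mathcal K_k(A,Ax_i-b)+\operatorname{span}(x_i-x_{i-1})\big\}, \tag{1.3}$$

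where $x_{-1}=x_0$. Put

$$\omega=\min\{k,\ 2+2\ln4\kappa\}. \tag{1.4}$$

Our results hold in exact arithmetic and for every $k\ge1$.

1. After $N$ cycles of (1.3), which use $t=kN$ products,
$$\|x_N-x_*\|_A^2\le\min\{k,\ 2+8\ln t\}\,\frac{L\|x_0-x_*\|^2}{t^2}.$$
Moreover, the initial $A$-norm error is halved once $t\ge\sqrt{3\kappa\omega}$ (Theorem 4.3). For comparison, the optimal worst-case bound of this form for Krylov methods is $L\|x_0-x_*\|^2/(2t+1)^2$; see [16].
2. If the retained step is discarded according to a simple rule, $O\big((k+\sqrt{\kappa\omega})\ln(2\kappa/\epsilon)\big)$ products give relative accuracy $\epsilon$. The minimal residual form of (1.3) obeys a similar bound (Corollary 4.4).
3. The same order holds locally for a nested Lanczos method for TRS, in a neighborhood that does not depend on $k$ (Theorem 5.2). Here $\kappa\le\varkappa$ is defined through the reduced Hessian. The local result extends to several equality constraints (Theorem 5.3), a direction raised at the end of [21].

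The minimal residual form of (1.3) is the method LGMRES$(k,1)$ of Baker, Jessup, and Manteuffel [3], and also the heavy ball GMRES of Imakura, Li, and Zhang [13]. Its speed has been supported by experiments and by relations between the angles of residuals. The theory of flexible methods gives bounds in terms of the inner accuracy, or of the distance of the inner solver from a fixed preconditioner [2, 7, 10, 18]. A short inner cycle on an ill-conditioned problem guarantees little in either respect. For arbitrary variable preconditioners, Knyazev and Lashuk [15] showed that nothing better than the steepest descent rate can be guaranteed. To our knowledge, no bound of order $\sqrt\kappa$ was known for (1.3) with any fixed $k\ge2$. For $k=1$ the iteration is CG.

The difficulty is that for $k\ge2$ the global orthogonality of CG is lost, and the inner polynomial changes from cycle to cycle. One local relation survives: the Galerkin condition between two consecutive residuals is symmetric in them. This symmetry is classical for plain restarts, where it explains their slow alternating behavior [3, 5, 6]. We show that, with one retained step, it yields an exact decrease formula for the Euclidean norm of an auxiliary vector. That vector plays the role of the auxiliary sequence in Nesterov's method [17] and in the analysis of CG by Karimi and Vavasis [14]. The iterates are its minimal norm smoothing in the sense of [23].

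Section 2 collects two facts about an inner cycle, and section 3 states the algorithms. Section 4 treats linear systems, section 5 treats TRS and several constraints, and section 6 lists what remains open.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\langle x,y\rangle_A=x^TAy$. The corresponding norm and orthogonality are $\|\cdot\|_A$ and $\perp_A$. The $k$th Krylov subspace is $\mathcal K_k(A,r)=\operatorname{span}(r,Ar,\dots,A^{k-1}r)$. Constants hidden in $O(\cdot)$, $\gtrsim$, and $\asymp$ are absolute, and $0<\epsilon<1$.

## 2. The inner Lanczos cycle

Let $e=x-x_*\ne0$ be an error for (1.2), and put $r=Ae$ and $\mathcal K=\mathcal K_k(A,r)$. An inner cycle of $k$ Lanczos or CG steps computes the $A$-orthogonal projection $u$ of $e$ onto $\mathcal K$. Let $T=Q^TAQ$, where $Q$ is an orthonormal basis of $\mathcal K$, and define

$$E=\|e\|_A^2,\qquad \delta=\|u\|_A^2=\langle e,u\rangle_A,\qquad \gamma=\frac{\|u\|^2}{\delta},\qquad c=\operatorname{trace}T^{-1}. \tag{2.1}$$

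Since $r\in\mathcal K$,

$$\delta\ge\|r\|^4/\|r\|_A^2\ge E/\kappa. \tag{2.2}$$

The first lemma converts Euclidean inner products with $u$ into $A$-inner products with $e$.

**Lemma 2.1.** *We have $0<\gamma\le c$, and*

$$y^Tu=c\,\langle y,e\rangle_A\qquad\text{for every } y\perp_A\mathcal K. \tag{2.3}$$

*In particular, $e^Tu=cE-(c-\gamma)\delta$ and $\|e-u\|\le\|e\|$.*

*Proof.* Since $u\in\mathcal K$, we have $\gamma\le\|T^{-1}\|\le c$. The zeros of the CG residual polynomial are the Ritz values, so $e-u=p(A)e$ with

$$p(\theta)=\det(I-\theta T^{-1})=1-c\theta-\theta^2q(\theta).$$

Here $\deg q\le k-2$, and $q=0$ if $k=1$. Thus $u=cAe+Aq(A)r$ with $q(A)r\in\mathcal K$, which gives (2.3). The choice $y=e-u$ yields $(e-u)^Tu=c(E-\delta)\ge0$, and the last two assertions follow. ∎

The number $c$ will measure the contribution of a cycle. To bound it, suppose $u\ne e$. Then $\mathcal K$ is not invariant under $A$, so $\dim\mathcal K=k$. Let $r^{(0)}=r,\dots,r^{(k-1)}$ be the inner CG residuals, and put

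$$\rho_j=\|r^{(j)}\|^2,\qquad \Lambda=\max_{0\le l\le j<k}\ln\frac{\rho_l}{\rho_j}.$$

The inner errors decrease in the $A$-norm, so

$$\mu\|e-u\|_A^2\le\rho_j\le LE. \tag{2.4}$$

**Lemma 2.2.** *If $u\ne e$, then*

$$Lc\ge\max\Big\{k,\ \frac{k^2}{2(1+\Lambda)}\Big\}.$$

*Proof.* The CG directions $p_j=\rho_j\sum_{l\le j}r^{(l)}/\rho_l$ form an $A$-orthogonal basis of $\mathcal K$, and the residuals are mutually orthogonal [12]. Since $p_j$ is obtained by $A$-orthogonalizing $r^{(j)}$, we have $\|p_j\|_A^2\le L\rho_j$. Taking traces in $QT^{-1}Q^T=\sum_jp_jp_j^T/\|p_j\|_A^2$ gives

$$Lc\ge\sum_{0\le l\le j<k}\frac{\rho_j}{\rho_l}=\sum_{h=0}^{k-1}\ \sum_{l=0}^{k-1-h}\frac{\rho_{l+h}}{\rho_l}.$$

The term $h=0$ equals $k$. For $h\ge1$, the sum of $\ln(\rho_{l+h}/\rho_l)$ telescopes along each residue class modulo $h$, so it is at least $-h\Lambda$. Because $a\ge1+\ln a$ for $a>0$, the inner sum is at least $(k-h-h\Lambda)_+$. Finally,

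$$\sum_{h\ge0}\big(k-h(1+\Lambda)\big)_+\ge\int_0^\infty\big(k-h(1+\Lambda)\big)_+\,dh=\frac{k^2}{2(1+\Lambda)}.\qquad∎$$

## 3. Nested methods with one retained step

### 3.1. Linear systems

We allow the inner length to decrease, although a constant length is the main case.

> **Algorithm 3.1.** The nested iteration for (1.2).
>
> 1. Choose $x_0$ and lengths $k_0\ge k_1\ge\dots\ge1$. Set $d_{-1}=0$.
> 2. For $i=0,1,\dots$, put $r_i=Ax_i-b$ and
> $$\mathcal W_i=\mathcal K_{k_i}(A,r_i)+\operatorname{span}(d_{i-1}).$$
> Let $x_{i+1}$ minimize $\frac12x^TAx-b^Tx$ over $x_i+\mathcal W_i$, and set $d_i=x_i-x_{i+1}$.

**Remark 3.1.**

1. Cycle $i$ costs $k_i$ products, since $r_i$ and $Ad_{i-1}$ can be updated by recurrences. We do not count the initial residual.
2. Let $u_i$ be the inner correction of section 2 at $x_i$. Theorem 4.2 shows that $x_{i+1}$ also minimizes over $x_i+\operatorname{span}(u_i,d_{i-1})$. Hence Algorithm 3.1 is an inner-outer method: it is flexible CG [18], truncated to one direction, with inner CG steps.
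3. Minimizing $\|Ax-b\|$ instead gives LGMRES$(k,1)$ when $k_i=k$. This is Algorithm 3.1 in the variable $A^{1/2}x$. By item 2, it coincides with GMRESR truncated to its latest outer direction.

### 3.2. The trust-region subproblem

An interior solution of (1.1) solves a linear system, so we assume $\|s_{\rm opt}\|=\Delta$ and work on the sphere. The iteration is divided into *epochs*. Each epoch starts from the last point of the previous one, without a retained step.

> **Algorithm 3.2.** One epoch of $N$ cycles for TRS.
>
> 1. Given $a$ with $\|a\|=\Delta$, set $s_{-1}=s_0=a$ and $P=I-aa^T/\Delta^2$.
> 2. For $i=0,\dots,N-1$, form $r_i=(H+\lambda_iI)s_i+g$, with $\lambda_i$ chosen so that $a^Tr_i=0$. Put
> $$\mathcal U_i=\mathcal K_k(PHP,r_i)+\operatorname{span}(a,\ s_i-s_{i-1}),$$
> and let $s_{i+1}$ minimize $f(s)$ subject to $s\in s_i+\mathcal U_i$ and $\|s\|=\Delta$.
> 3. Return $s_N$.

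The multiplier $\lambda_i$ is defined when $a^Ts_i\ne0$, which holds in the neighborhood considered in section 5.

Algorithm 3.2 differs from LTRSR in its search space. The outer part holds one step, whereas LTRSR holds a list of inner corrections. The inner part uses the projected matrix, as in Hager's sequential subspace method [11]. It retains the key feature of the double Krylov subspace of [21], that no knowledge of $\lambda_{\rm opt}$ is needed:

$$\mathcal K_k(PHP,r_i)=\mathcal K_k(PH_{\rm opt}P,r_i)\subseteq\mathcal K_k(H,r_i)+\mathcal K_k(H,a). \tag{3.1}$$

A Krylov subspace augmented by the previous step has also been used in unconstrained optimization [20].

### 3.3. Implementation and epoch lengths

With an orthonormal basis of $\mathcal U_i$, step 2 becomes the minimization of a quadratic over a sphere in at most $k+2$ variables, as in [21, section 3.3]. A cycle needs at most $k+1$ products with $H$ and stores $k+O(1)$ vectors.

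We choose the epoch lengths by comparing objective decreases, a familiar device for restarting accelerated methods; see, e.g., [1]. Let epoch $j$ have $N_j$ cycles and decrease the objective by $D_j$. Set $N_1=N_2=1$ and, for $j\ge2$,

$$N_{j+1}=\begin{cases}2N_j&\text{if }D_j>D_{j-1}/2,\\ N_j&\text{otherwise.}\end{cases} \tag{3.2}$$

**Lemma 3.1.** *Let $G_j$ be the objective gap at the start of epoch $j$, and let $K,N_*\ge1$. Suppose that $D_j\ge G_j/K$ for all $j$, and that $G_{j+1}\le G_j/3$ whenever $N_j\ge N_*$. Then rule (3.2) reduces the gap to $\epsilon G_1$ within*

$$8N_*\big(2+\log_2(K/\epsilon)\big)$$

*cycles.*

*Proof.* If $N_{j-1}\ge N_*$, then $D_j\le G_j\le G_{j-1}/3\le D_{j-1}/2$, so no doubling follows epoch $j$. Hence all lengths are powers of two below $4N_*$, and the distinct lengths sum to less than $8N_*$.

Suppose that epochs $j_0,\dots,j_1$, with $j_1>j_0$, have the same length, and that $G_{j_1}>\epsilon G_1$. Then

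$$\epsilon G_1/K<D_{j_1-1}\le2^{-(j_1-j_0-1)}D_{j_0}\le2^{-(j_1-j_0-1)}G_1.$$

Each length is therefore used at most $2+\log_2(K/\epsilon)$ times. ∎

## 4. Convergence for linear systems

### 4.1. An identity for one cycle

We attach to each error $e\ne0$ a companion vector $z$, which the algorithm never computes. Put $E=\|e\|_A^2$ and $Z=\|z\|_A^2$. Call the pair $(e,z)$ *$k$-admissible* if

$$\langle z,e\rangle_A=E\qquad\text{and}\qquad \frac eE-\frac zZ\ \perp_A\ \mathcal K_k(A,Ae). \tag{4.1}$$

The pair $(e,e)$ is $k$-admissible for every $k$. A $k$-admissible pair is also $k'$-admissible for $k'\le k$.

**Lemma 4.1.** *Let $(e,z)$ be $k$-admissible, and let $\mathcal K,u,\delta,\gamma,c$ be as in section 2. Define*

$$z^+=z-\frac E\delta\,u,\qquad Z^+=\|z^+\|_A^2,\qquad e^+=\frac{Z^+e+Ez^+}{Z^++E},\qquad E^+=\|e^+\|_A^2,$$

*and put $d^+=e-e^+$. Then the following hold.*

(i) *$d^+$ is the $A$-orthogonal projection of $e$ onto $\mathcal K+\operatorname{span}(e-z)$, and $d^+\in\operatorname{span}(u,e-z)$.*

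(ii) *The Euclidean norm of the companion decreases according to*

$$\|z\|^2-\|z^+\|^2=(2c-\gamma)Z^++\gamma Z\ \ge\ cZ^+. \tag{4.2}$$

(iii) *If $e^+\ne0$, then $(e^+,z^+)$ is $k$-admissible, and*

$$\frac1{E^+}=\frac1E+\frac1{Z^+},\qquad z^+=e^+-\frac{E^+}{\|d^+\|_A^2}\,d^+. \tag{4.3}$$

*Proof.* By (4.1),

$$\langle z,v\rangle_A=\frac ZE\,\langle e,v\rangle_A\qquad(v\in\mathcal K). \tag{4.4}$$

In particular, $\langle z,u\rangle_A=\delta Z/E$. Together with $\langle e,u\rangle_A=\delta$, this gives

$$z^+\perp_Ae,\qquad z^+\perp_Az,\qquad Z+Z^+=\|z-z^+\|_A^2=E^2/\delta. \tag{4.5}$$

(i) We have

$$d^+=\frac{E}{E+Z^+}\,(e-z^+)\in\operatorname{span}(u,e-z). \tag{4.6}$$

For $v\in\mathcal K$, the relation $\langle u,v\rangle_A=\langle e,v\rangle_A$ and (4.4)–(4.5) give

$$E\langle z^+,v\rangle_A=\Big(Z-\frac{E^2}\delta\Big)\langle e,v\rangle_A=-Z^+\langle e,v\rangle_A.$$

Hence $e^+\perp_A\mathcal K$. Both $e$ and $z^+$ are $A$-orthogonal to $e-z$, so $e^+$ is as well. This proves (i).

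(ii) Put $y=e/E-z/Z$, so that $\langle y,e\rangle_A=1-E/Z$. Lemma 2.1 applies to $y$ and gives

$$z^Tu=Z\Big(\frac{e^Tu}E-y^Tu\Big)=cE-(c-\gamma)\frac{\delta Z}E.$$

Consequently,

$$\|z\|^2-\|z^+\|^2=\frac{2E}\delta\,z^Tu-\gamma\frac{E^2}\delta=(2c-\gamma)\frac{E^2}\delta-2(c-\gamma)Z.$$

Substituting $E^2/\delta=Z+Z^+$ proves the identity in (4.2). The inequality follows from $0<\gamma\le c$.

(iii) Here $Z^+>0$. Since $z^+\perp_Ae$,

$$E^+=\langle z^+,e^+\rangle_A=\frac{EZ^+}{E+Z^+},\qquad\|d^+\|_A^2=\frac{E^2}{E+Z^+}.$$

These relations and (4.6) give (4.3). They also give

$$\frac{e^+}{E^+}-\frac{z^+}{Z^+}=\frac eE.$$

It remains to check that $e\perp_A\mathcal K_k(A,Ae^+)$, that is,

$$e^TA^je^+=0,\qquad j=2,\dots,k+1.$$

Since $A$ is symmetric, this is the relation $e^+\perp_A\mathcal K_k(A,Ae)$ proved in (i). ∎

### 4.2. A priori error bounds

For Algorithm 3.1, write $e_i=x_i-x_*$ and $E_i=\|e_i\|_A^2$. Let $u_i,c_i,\Lambda_i$ be the quantities of section 2 in cycle $i$.

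**Theorem 4.2.** *Suppose that Algorithm 3.1 is applied to (1.2) and that $e_N\ne0$. For $0\le i<N$, we have $x_{i+1}\in x_i+\operatorname{span}(u_i,d_{i-1})$ and $\|e_{i+1}\|\le\|e_0\|$. Moreover,*

$$\frac1{E_N}\ \ge\ \frac1{E_0}+\frac1{\|e_0\|^2}\Big(\sum_{i=0}^{N-1}\sqrt{c_i}\Big)^2. \tag{4.7}$$

*Proof.* Put $z_0=e_0$. Suppose that $(e_i,z_i)$ is $k_i$-admissible and that $\operatorname{span}(e_i-z_i)=\operatorname{span}(d_{i-1})$, as is the case for $i=0$. Lemma 4.1(i) gives $e_{i+1}=e_i^+$ and $d_i\in\operatorname{span}(u_i,d_{i-1})$. Set $z_{i+1}=z_i^+$. By Lemma 4.1(iii) and $k_{i+1}\le k_i$, both hypotheses hold at $i+1$.

By (4.2), $\|z_i\|$ is nonincreasing. Since $e_{i+1}$ is a convex combination of $e_i$ and $z_{i+1}$, induction gives $\|e_{i+1}\|\le\|e_0\|$.

With $Z_i=\|z_i\|_A^2$, summing (4.2) and the first relation of (4.3) gives

$$\sum_{i<N}c_iZ_{i+1}\le\|e_0\|^2,\qquad\sum_{i<N}\frac1{Z_{i+1}}=\frac1{E_N}-\frac1{E_0}.$$

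The Cauchy–Schwarz inequality now yields (4.7). ∎

Thus the *square roots* of the contributions $c_i$ add across restarts. Combining this with Lemma 2.2 gives the main result.

**Theorem 4.3.** *Apply $N\ge1$ cycles of Algorithm 3.1 to (1.2), and let $t=\sum_{i<N}k_i$ be the number of products.*

(i) *If $k_i=k$ for all $i$, then*

$$\|e_N\|_A^2\le\min\{k,\ 2+8\ln t\}\,\frac{L\|e_0\|^2}{t^2}.$$

(ii) *If $k_i=k$ for all $i$ and $t\ge\sqrt{3\kappa\omega}$, with $\omega$ given by (1.4), then $\|e_N\|_A\le\frac12\|e_0\|_A$.*

(iii) *Put $k_{-1}=k$, and let $k_i$ be the first $j\ge1$ at which either $j=k_{i-1}$ or the inner residuals of cycle $i$ satisfy $\rho_j<\frac12\max_{l<j}\rho_l$. Then*

$$\|e_N\|_A^2\le\frac{4L\|e_0\|^2}{t^2}.$$

*Proof.* We may assume $e_N\ne0$. Then $u_i\ne e_i$ for $i<N$, so Lemma 2.2 applies in every cycle.

(i) Put $X=L\|e_0\|^2/E_N\ge1$. From (4.7) and $Lc_i\ge k$ we get $X\ge t^2/k$.

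For the logarithmic bound, let $v$ be an inner error in any of the $N$ cycles. Then $E_N\le\|v\|_A^2\le E_0$. Also $\|v\|\le\|e_0\|$, by Lemma 2.1 and Theorem 4.2. Hence

$$\frac{E_N^2}{\|e_0\|^2}\le\frac{\|v\|_A^4}{\|v\|^2}\le\|Av\|^2\le L^2\|e_0\|^2.$$

It follows that $\Lambda_i\le2\ln X$, and (4.7) gives $X\ge t^2/(2+4\ln X)$. Either $X\ge t^2$, or $\ln X\le2\ln t$. In both cases $X\ge t^2/(2+8\ln t)$.

(ii) Suppose $E_N>E_0/4$. By (2.4), $\Lambda_i\le\ln4\kappa$, so $Lc_i\ge k^2/\omega$. Since $\|e_0\|^2\le E_0/\mu$, inequality (4.7) gives

$$\frac{E_0}{E_N}\ge1+\frac{t^2}{\kappa\omega}\ge4,$$

a contradiction.

(iii) The lengths are nonincreasing and $\Lambda_i\le\ln2$. Thus $Lc_i\ge k_i^2/4$, and (4.7) gives the claim. ∎

**Corollary 4.4.** *Consider (1.2) and a constant inner length $k$.*

(i) *If Algorithm 3.1 is run in epochs chosen by (3.2), it reduces $\|e\|_A^2$ by the factor $\epsilon$ within $O\big((k+\sqrt{\kappa\omega})\ln(2\kappa/\epsilon)\big)$ products.*

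(ii) *After $N$ cycles and $t=kN$ products, LGMRES$(k,1)$ satisfies*

$$\|r_N\|^2\le\min\{k,\ 2+8\ln t\}\,\frac{\kappa\|r_0\|^2}{t^2}.$$

*Suppose that it discards its retained step whenever the residual norm has been halved since the start or since the last discard. Then it reaches $\|r\|\le\epsilon\|r_0\|$ within*

$$\big(k+\sqrt{3\kappa\omega}\big)\,\lceil\log_2(1/\epsilon)\rceil$$

*products.*

*Proof.* For (i), use Lemma 3.1 with $K=\kappa$ and $N_*=\lceil\sqrt{3\kappa\omega}/k\rceil$. Its hypotheses follow from (2.2) and Theorem 4.3(ii).

For (ii), apply Theorem 4.3 in the variable $A^{1/2}x$. The transformed error has $A$-norm $\|r\|$, and its squared Euclidean norm is at most $\|r\|^2/\mu$. Each halving takes at most $N_*$ cycles. ∎

## 5. Local convergence for TRS

### 5.1. Nearly quadratic objectives

Krylov subspaces can be very sensitive to their data, so we do not compare the nonlinear iteration with a nearby linear run. We use instead that the symmetry of the Galerkin condition holds exactly for any objective, as long as the matrix generating the subspaces is fixed. Lemma 4.1 can then be applied afresh in each cycle.

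**Lemma 5.1.** *There are absolute constants $\eta_0>0$ and $C_0>0$ with the following property. Let $A$ be as in (1.2). Let $F$ be twice continuously differentiable on an open convex set $\Omega$, with a stationary point $x_*\in\Omega$, and suppose*

$$\|\nabla^2F(x)-A\|\le\eta_0\,\mu\,\kappa^{-2}\qquad(x\in\Omega).$$

*For $x_0,\dots,x_N\in\Omega$, put $r_i=\nabla F(x_i)$, $d_i=x_i-x_{i+1}$, and $d_{-1}=0$. Assume that, for $0\le i<N$,*

$$d_i\in\mathcal W_i:=\mathcal K_k(A,r_i)+\operatorname{span}(d_{i-1}),\qquad r_{i+1}\perp\mathcal W_i. \tag{5.1}$$

*Then the gaps $G_i=F(x_i)-F(x_*)$ are nonincreasing, and $G_0-G_1\ge G_0/(2\kappa)$. If $kN\ge C_0\sqrt{\kappa\omega}$, then $G_N\le G_0/3$.*

*Proof.* Put $\eta=\eta_0\kappa^{-2}$, $e_i=A^{-1}r_i$, and $E_i=\|e_i\|_A^2$. Throughout, $\eta_0$ is sufficiently small, and the hidden constants depend on neither $\eta_0$ nor $C_0$.

*Step 1: basic estimates.* Taylor's formula with integral remainder, together with $r_{i+1}\perp d_i$, gives

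$$e_i-e_{i+1}=d_i+\xi_i,\qquad\|\xi_i\|_A\le\eta\|d_i\|_A, \tag{5.2}$$

$$2G_i=(1+O(\eta))E_i,\qquad2(G_i-G_{i+1})=(1+O(\eta))\|d_i\|_A^2. \tag{5.3}$$

Let $\Pi_i$ be the $A$-orthogonal projector onto $\mathcal W_i$. Since $\Pi_ie_{i+1}=0$,

$$\Pi_ie_i=d_i+\Pi_i\xi_i. \tag{5.4}$$

By (2.2), $(1+\eta)^2\|d_i\|_A^2\ge E_i/\kappa$. With (5.3), this proves the first two assertions.

For the last assertion, monotonicity lets us take $N=\lceil C_0\sqrt{\kappa\omega}/k\rceil$. Since $\omega\le k$, we have $N\le(C_0+1)\sqrt\kappa$. Suppose $G_N>G_0/3$, and rescale $x$ and $F$ so that $E_0=1$. Then

$$E_i\asymp1\quad(i\le N),\qquad\|d_i\|_A\gtrsim\kappa^{-1/2}\quad(i<N),\qquad\sum_{i<N}\|d_i\|_A^2=O(1). \tag{5.5}$$

*Step 2: exactly admissible companions.* Put $z_0=e_0$. For $0\le i<N$, define

$$\beta_i=\frac{E_{i+1}}{\langle e_i,e_{i+1}\rangle_A},\qquad\hat d_i=\beta_ie_i-e_{i+1},\qquad z_{i+1}=e_{i+1}-\frac{E_{i+1}}{\|\hat d_i\|_A^2}\,\hat d_i. \tag{5.6}$$

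Since $d_i\perp_Ae_{i+1}$, relations (5.2) and (5.5) give $\beta_i=1+O(\eta)$. The vector $\hat d_i/\beta_i$ is the component of $d_i+\xi_i$ that is $A$-orthogonal to $e_{i+1}$. Therefore

$$\|\hat d_i-d_i\|_A=O(\eta)\|d_i\|_A. \tag{5.7}$$

From $\hat d_i\perp_Ae_{i+1}$ we obtain $\langle z_{i+1},e_{i+1}\rangle_A=E_{i+1}$ and $\|z_{i+1}\|_A^2=E_{i+1}+E_{i+1}^2/\|\hat d_i\|_A^2$. It follows that

$$\frac{e_{i+1}}{E_{i+1}}-\frac{z_{i+1}}{\|z_{i+1}\|_A^2}$$

is a multiple of $e_{i+1}+\hat d_i=\beta_ie_i$. By (5.1), $r_{i+1}^TA^jr_i=0$ for $0\le j<k$, and so

$$e_i\perp_A\mathcal K_k(A,r_{i+1}). \tag{5.8}$$

Hence every pair $(e_i,z_i)$ is $k$-admissible. Let $z_i^+,e_i^+,d_i^+$ be the vectors that Lemma 4.1 produces from it.

*Step 3: $z_{i+1}$ is close to $z_i^+$.* We have $d_i^+=\hat\Pi_ie_i$, where $\hat\Pi_0=\Pi_0$ and, for $i\ge1$, $\hat\Pi_i$ is the $A$-orthogonal projector onto $\mathcal K_k(A,r_i)+\operatorname{span}(\hat d_{i-1})$.

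Let $i\ge1$. By (5.8), the $A$-distance of $d_{i-1}$ from $\mathcal K_k(A,r_i)$ is at least

$$\frac{\langle d_{i-1},e_{i-1}\rangle_A}{\|e_{i-1}\|_A}\ \gtrsim\ \|d_{i-1}\|_A^2\ \gtrsim\ \kappa^{-1/2}\|d_{i-1}\|_A.$$

By (5.7), the components of $d_{i-1}$ and $\hat d_{i-1}$ that are $A$-orthogonal to this Krylov subspace differ by the relative amount $O(\eta\sqrt\kappa)$. Hence $\|\hat\Pi_i-\Pi_i\|_A=O(\eta\sqrt\kappa)$. With (5.2), (5.4), and (5.7), we conclude that

$$\|d_i^+-\hat d_i\|_A+\|e_i^+-e_{i+1}\|_A=O(\eta\sqrt\kappa)\qquad(0\le i<N).$$

In particular, $E_i^+\asymp1$ and $\|d_i^+\|_A\asymp\|d_i\|_A$. Now compare (4.3) with (5.6), using the identity

$$\Big\|\frac v{\|v\|_A^2}-\frac w{\|w\|_A^2}\Big\|_A=\frac{\|v-w\|_A}{\|v\|_A\|w\|_A}.$$

This gives

$$\|z_{i+1}-z_i^+\|_A=O(\eta\kappa^{3/2})=O(\eta_0\kappa^{-1/2})\le\frac1N,$$

provided that $\eta_0$ is small enough in terms of $C_0$.

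*Step 4: summation.* Put $\zeta_i=\sqrt\mu\,\|z_i\|$. Then $\zeta_0\le1$, and by (4.2),

$$\zeta_{i+1}\le\big(\zeta_i^2-\mu c_iZ_i^+\big)^{1/2}+\frac1N.$$

Thus $\zeta_i\le2$ for $i\le N$, and $\zeta_{i+1}^2\le\zeta_i^2-\mu c_iZ_i^++5/N$. Summing this, and using (4.3) and (5.5), we get

$$\sum_{i<N}\mu c_iZ_i^+\le6,\qquad\sum_{i<N}\frac1{Z_i^+}=\sum_{i<N}\frac{\|d_i^+\|_A^2}{E_iE_i^+}=O(1).$$

Since $E_i\asymp E_i^+\asymp1$, relation (2.4) gives $\Lambda_i\le\ln\kappa+O(1)$. Lemma 2.2 then gives $\mu c_i\gtrsim k^2/(\kappa\omega)$. By the Cauchy–Schwarz inequality,

$$C_0^2\le\frac{k^2N^2}{\kappa\omega}=O(1).$$

This is a contradiction once $C_0$ is large enough. We fix such a $C_0$ first, and then fix $\eta_0$. ∎

### 5.2. The error bound for TRS

Let $s_{\rm opt}$ be a global solution of (1.1) on the boundary. Then $H_{\rm opt}\succeq0$ and $H_{\rm opt}s_{\rm opt}=-g$. In this subsection, put

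$$L=\|H_{\rm opt}\|,\qquad\mu=\min_{v\perp s_{\rm opt},\ \|v\|=1}v^TH_{\rm opt}v,\qquad\kappa=L/\mu. \tag{5.9}$$

Thus $\mu$ is the smallest eigenvalue of the reduced Hessian. We have $\kappa\le\varkappa$, and $H$ may be indefinite.

**Theorem 5.2.** *There is an absolute constant $\eta_1>0$ with the following property. Suppose that $\mu>0$ in (5.9), that $\|s_0\|=\Delta$, and that*

$$\|s-s_{\rm opt}\|\le\eta_1\kappa^{-3}\Delta\qquad\text{whenever }\|s\|=\Delta\text{ and }f(s)\le f(s_0). \tag{5.10}$$

*For any $k\ge1$, run Algorithm 3.2 from $s_0$ in epochs chosen by (3.2). Then it reaches*

$$f(s)-f(s_{\rm opt})\le\epsilon\,\big(f(s_0)-f(s_{\rm opt})\big)$$

*within $O\big((k+\sqrt{\kappa\omega})\ln(2\kappa/\epsilon)\big)$ products with $H$, while storing $k+O(1)$ vectors.*

*Proof.* Scale so that $\Delta=1$, and put $R=\eta_1\kappa^{-3}$. The objective never increases, so every iterate is within $R$ of $s_{\rm opt}$. Fix an epoch with base point $a$. On $\Omega=\{x\perp a:\|x\|<3R\}$, define

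$$\phi(x)=x+\sqrt{1-\|x\|^2}\,a,\qquad F=f\circ\phi.$$

The iterates are $s_i=\phi(x_i)$ with $x_i=Ps_i\in\Omega$, and $Ps_{\rm opt}\in\Omega$ minimizes $F$.

For $s=\phi(x)$, choose $\lambda(x)$ so that $r(x)=(H+\lambda(x)I)s+g$ is orthogonal to $a$. For every constant $\lambda$, the function $f(s)+\frac\lambda2(\|s\|^2-1)$ agrees with $f$ on the sphere. Compose it with $\phi$, differentiate, and then set $\lambda=\lambda(x)$. Since $\phi(x)-x$ is a multiple of $a$ and $r(x)\perp a$, we obtain

$$\nabla F(x)=r(x),\qquad\nabla^2F(x)=D\phi(x)^T\big(H+\lambda(x)I\big)D\phi(x). \tag{5.11}$$

On $\Omega$, the derivative $D\phi$ differs from the inclusion of $a^\perp$ by $O(R)$, and

$$\lambda(x)-\lambda_{\rm opt}=-\frac{a^TH_{\rm opt}(s-s_{\rm opt})}{a^Ts}=O(LR).$$

Let $A$ be the restriction of $PH_{\rm opt}P$ to $a^\perp$. Then

$$\|\nabla^2F(x)-A\|=O(LR)=O(\eta_1\mu\kappa^{-2}).$$

A unit vector $v\perp a$ satisfies $|v^Ts_{\rm opt}|\le R$, so $v^TAv\ge\mu-O(LR)$. For small $\eta_1$, the spectrum of $A$ therefore lies in $[\mu/2,L]$, and the Hessian hypothesis of Lemma 5.1 holds for this interval.

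By (3.1), $\mathcal U_i=\operatorname{span}(a)+\mathcal W_i$, with $\mathcal W_i$ as in (5.1). Hence $x_{i+1}$ minimizes $F$ on $\Omega\cap(x_i+\mathcal W_i)$, and (5.1) follows from (5.11). Lemma 5.1 now supplies the hypotheses of Lemma 3.1, with $K=4\kappa$ and $N_*=O(1+\sqrt{\kappa\omega}/k)$. Each cycle costs at most $k+1$ products. ∎

**Remark 5.1.** On the sphere,

$$f(s)-f(s_{\rm opt})=\tfrac12(s-s_{\rm opt})^TH_{\rm opt}(s-s_{\rm opt}).$$

If $H_{\rm opt}\succ0$, condition (5.10) therefore holds whenever

$$f(s_0)-f(s_{\rm opt})\le\frac{\eta_1^2L\Delta^2}{2\varkappa\kappa^6}.$$

In this case, a GLTR iterate on the boundary after $j$ steps has gap at most $2L\Delta^2/\mathscr T_j\big(\frac{\varkappa+1}{\varkappa-1}\big)^2$, where $\mathscr T_j$ is the Chebyshev polynomial; see [22] or [21, Theorem 2.2]. Such an iterate satisfies (5.10) once $j$ exceeds an absolute multiple of $\sqrt\varkappa\ln2\varkappa$. An initial GLTR phase of this kind is also part of the method in [21, section 5].

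### 5.3. Several constraints

Consider $\min f(s)$ subject to $h_1(s)=\dots=h_p(s)=0$, where $p<n$ and $f,h_1,\dots,h_p$ are now arbitrary $C^2$ functions on $\mathbb R^n$. Write $\mathcal L=f+\sum_j\lambda_jh_j$. Let $s_*$ be a KKT point with linearly independent constraint gradients. Suppose that the reduced Hessian of $\mathcal L$ at $s_*$ has spectrum in $[\mu,L]$ with $\mu>0$, and put $\kappa=L/\mu$.

Algorithm 3.2 extends as follows. For a feasible base point $a$, let $\mathcal N$ be the span of the constraint gradients at $a$, and let $P$ project orthogonally onto $\mathcal N^\perp$. At $s_i$, choose the multipliers $\lambda^{(i)}$ so that

$$r_i=\nabla_s\mathcal L(s_i,\lambda^{(i)})\perp\mathcal N.$$

Put $A=P\,\nabla_s^2\mathcal L(a,\lambda^{(0)})\,P$, restricted to $\mathcal N^\perp$. Let $s_{i+1}$ minimize $f$ over the feasible points of

$$s_i+\mathcal N+\mathcal K_k(A,r_i)+\operatorname{span}(s_i-s_{i-1})$$

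that lie in a fixed closed ball $\mathcal B$ centered at $s_*$. The ball serves only to select the nearby solution of this problem, which has at most $k+p+1$ variables.

**Theorem 5.3.** *Under these assumptions, for every sufficiently small $\mathcal B$ there is a neighborhood of $s_*$, independent of $k$, with the following property. From any feasible point in it, the iteration with rule (3.2) reduces the gap $f(s)-f(s_*)$ by the factor $\epsilon$ within $O\big((k+\sqrt{\kappa\omega})\ln(2\kappa/\epsilon)\big)$ inner Lanczos steps. This count excludes the work of forming and solving the small constrained problems.*

*Proof.* Let $R$ be the radius of $\mathcal B$, and let $a\in\mathcal B$ be feasible. For small $R$, the implicit function theorem gives a feasible $C^2$ graph

$$\phi(x)=a+x+\nu(x),\qquad x\in\Omega=\{x\in\mathcal N^\perp:\|x\|<3R\},\qquad\nu(x)\in\mathcal N,$$

which contains all feasible points of $\mathcal B$. Here $\nu(0)=0$ and $D\nu(0)=0$.

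Put $F=f\circ\phi$. The computation leading to (5.11) gives $\nabla F(x_i)=r_i$ for $x_i=P(s_i-a)$. It also gives $\nabla^2F=D\phi^T\,\nabla_s^2\mathcal L\,D\phi$, with the multipliers chosen to make the residual orthogonal to $\mathcal N$. In particular, $\nabla^2F(0)=A$.

As $R\to0$, these multipliers tend to those at $s_*$ and $D\nu$ tends to zero, uniformly in $a$ and $x$. For small $R$, the spectrum of $A$ thus lies in $[\mu/2,2L]$, and the Hessian hypothesis of Lemma 5.1 holds for this interval.

For small $R$, the point $s_*$ is also the unique feasible minimizer in $\mathcal B$. If the starting point is close enough to $s_*$, its feasible level set in $\mathcal B$ lies in the interior of $\mathcal B$. Each $x_{i+1}$ is then a local minimizer of $F$ on $x_i+\mathcal W_i$, so (5.1) holds. Lemmas 5.1 and 3.1 complete the proof. ∎

## 6. Concluding remarks

For symmetric positive definite systems and $k\le\sqrt\kappa$, one retained step, discarded from time to time, lowers the worst-case cost of restarting from order $\kappa/k$ to $O(\sqrt{\kappa\omega})$ products per digit. The same order holds locally for TRS and for several equality constraints. For a linear system one would ordinarily run CG. The nested restart matters because the multipliers and the projected problem can be updated in every cycle, and section 5 shows that the acceleration survives these updates near a solution.

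Several questions are not settled here.

- The proof requires exactly one retained step and nonincreasing inner lengths within an epoch. We make no claim for LTRSR as stated in [21], or for untruncated GMRESR.
- Theorem 4.3 needs no discarding, but the accelerated linear rates do. We do not know whether discarding is necessary.
- Theorem 4.3(iii) removes the logarithmic factor by shortening cycles. We do not know whether this factor can be removed for constant $k$.
- The constrained results are local, and we have not tried to optimize the radius in (5.10).
- Rounding errors are not analyzed, and no numerical experiments are reported.
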